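# Optimal Regret with Orthogonal Polynomial Features on Every Compact Set of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous armed bandits in which the reward $f$ is represented by Legendre features of degree $N$. Let $D_N$ be the dimension of the feature space and $E_N(f)$ the uniform distance from $f$ to that space. For every compact set of arms in $\mathbb R^d$ and every $\alpha>0$, we give an algorithm whose regret, with probability $1-\delta$, is at most
$$C(d,\alpha)\sqrt{D_NT\log(e/\delta)}+(2+\alpha)\,T E_N(f).$$
The algorithm does not know $E_N(f)$, and $f$ need not be continuous. On every infinite set of arms, the first term has the optimal order and the constant $2$ cannot be lowered. The previous guarantee for these features multiplied $TE_N(f)$ by $\sqrt{D_N}\log T$. As a consequence, we determine the minimax regret of every class defined by a rate of polynomial approximation, up to a factor depending only on $d$.

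## 1 Introduction

A learner wants to maximize an unknown function $f$ on a set $\mathcal X\subset\mathbb R^d$. In each of $T$ rounds it pulls an arm $x_t$ and sees $f(x_t)$ plus noise. Its regret is $R_T=\sum_{t\le T}(\sup_{\mathcal X} f-f(x_t))$. Since most arms are never pulled, a model of $f$ is needed, and two kinds are common.

1. **Local models** split the domain into small cubes and fit a simple function on each.
2. **Global models** use one kernel or feature map, and treat the problem as a linear bandit.

The paper *Orthogonal function representations for continuous armed bandits* (Anonymous; OFR below) takes the second route with Legendre features. For $f\in\mathcal C^s([-1,1]^d)$, its algorithm `OB-PE` has regret $\log(1/\delta)\,\widetilde O(T^{(2s+d)/(4s)})$. This misses the optimal exponent $(s+d)/(2s+d)$ and is vacuous for $d\ge2s$. The loss arises because the linear bandit analysis multiplies the approximation error by $\sqrt{D_N}$. Appendix E.2 of OFR asks whether methods of this kind can reach the optimal rate.

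We show that they can, and that the factor $\sqrt{D_N}$ can be replaced by any constant larger than $2$. The statistical term loses all its logarithms in $T$ and $D_N$ at the same time. Neither improvement requires regularity of the reward or of the domain.

### 1.1 Related works

**Misspecification.** For $k$ arms with arbitrary features in dimension $D$ and error $\varepsilon$, Lattimore et al. (2020) obtain regret $O(\sqrt{DT\log(kT)}+\varepsilon T\sqrt D\log T)$. They also show that the factor $\sqrt D$ is essentially unavoidable for general features. Maran et al. (2024) avoid it for trigonometric features by convolution, in a sample complexity problem. The result closest to ours is that of Maran & Szepesvári (2026). They prove regret $\widetilde O(\sqrt{\gamma_TT}+T\varepsilon)$ for kernel bandits with information gain $\gamma_T$. Their algorithm splits the domain and takes $\varepsilon$ as input, and their analysis assumes eigenvalue decay and bounded eigenfunctions on subcubes.

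**Smooth rewards.** For Hölder exponent $s\le1$, running MOSS (Audibert & Bubeck, 2009) on a grid gives the optimal rate without logarithms; see Hadiji (2019). For all $s$, Liu et al. (2021) obtain the optimal exponent with extra logarithms. Ma & Scarlett (2026) prove a general lower bound for kernel bandits, whose construction we adapt. Their upper and lower bounds differ by $\sqrt{\log T}$ for Matérn smoothness at least $2$ and for the analytic kernels they consider.

Paquier et al. (2026) obtain the rate $T^{(s+d)/(2s+d)}(\log T)^{s/(2s+d)}$ in the easier setting where recommendations may differ from queries. Their Theorem 3 asserts that this logarithm is necessary even for sequential strategies. That assertion is incompatible with our Corollary 5, and for $s\le1$ it is already incompatible with the MOSS bound.

## 2 Preliminaries

The set $\mathcal X\subset\mathbb R^d$ is compact, and $f:\mathcal X\to[-1,1]$ is arbitrary. The reward is $r_t=f(x_t)+\eta_t$, with i.i.d. centered $1$-subgaussian noise. Other known scales reduce to this one by rescaling. The horizon $T$ and the error probability $\delta\in(0,1]$ are known. We write
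$$u=\log(e/\delta),\qquad \|q\|_S=\sup_{x\in S}|q(x)|.$$

## 3 Orthogonal functions and their properties

The products of Legendre polynomials of total degree at most $N$ span the space $\mathcal P_N$ of all polynomials of degree at most $N$. We fix $N\ge1$ and set
$$D_N(S)=\dim\mathcal P_N|_S,\qquad D_N=D_N(\mathcal X)\le\binom{N+d}{d},\qquad E_N(f)=\min_{q\in\mathcal P_N}\|f-q\|_{\mathcal X}.$$
Fourier features are covered too, because trigonometric polynomials of total degree at most $N$ are the restrictions of $\mathcal P_N$ to a torus in $\mathbb R^{2d}$.

### 3.1 Packing property

**Definition (feature distance).** For a bounded set $S$ and $x,y\in S$, let
$$\rho_S(x,y)=\sup\{|q(x)-q(y)|:\ q\in\mathcal P_N,\ \|q\|_S\le1\}.$$

This is a fixed-degree version of the metric of Dubiner (1995), whose ideas Dai & Prymak (2024) used to build norming sets on convex bodies. The set of promising arms in a bandit problem has no such regularity, so we need a bound for arbitrary sets.

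**Theorem 1.** *Let $S\subset\mathbb R^d$ be bounded and $h\in(0,1]$. A subset of $S$ whose pairwise $\rho_S$-distances exceed $h$ has at most $A_dh^{-2d}D_N(S)$ points, where $A_d=2^{d+1}(d\,2^{d+5})^d$.*

### 3.2 Designs

Theorem 1 lets us estimate a polynomial on any finite set from $O(D_N)$ of its points.

**Proposition 2.** *Let $\gamma\in(0,1/4]$, $\kappa=4d+2$ and $m=2\lceil A_d(4/\gamma)^{2d}D_N\rceil$. Every nonempty finite $S\subset\mathcal X$ has a* design: *a set $Z\subset S$ of at most $m$ points, a partition of $S$ into at most $m$* cells, *and weights $\lambda:S\times Z\to\mathbb R$, with the following properties.*

- *(a) For all $x\in S$ and $q\in\mathcal P_N$, we have $q(x)=\sum_z\lambda(x,z)q(z)$ and $\|\lambda(x,\cdot)\|_1\le2$.*
- *(b) If $x,y$ lie in the same cell, then $\|\lambda(x,\cdot)-\lambda(y,\cdot)\|_1\le2\gamma$.*
- *(c) If random variables $\xi_z\ge0$ satisfy $\|\xi_z\|_{L^\kappa}\le\tau$ for all $z\in Z$, then every cell $C$ satisfies $\mathbb E\max_{x\in C}\sum_z|\lambda(x,z)|\xi_z\le2\tau$.*

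Both results are proved in Appendix B. We fix one design for each $S$, and break all ties by a fixed rule.

## 4 Algorithm

Our algorithm, `OB-Audit`, keeps an estimate $g(x)$ of the suboptimality of each arm. In one phase this estimate can grow freely but can at most halve, a device due to Gupta et al. (2019). As in MOSS, there is no union bound over arms. Two further steps are needed.

**Audit.** Without a union bound, a few arms are badly overestimated, and the next design may concentrate on them. The algorithm therefore proposes a design, takes more samples at the points on which the proposal relies, and proposes again. It accepts the proposal made at a random iteration.

**Playoff.** Within a cell, the bias caused by misspecification is almost constant, so arms of the same cell can be compared accurately. The last phase compares the winners of the cells through their own rewards. This gives the factor $2+\alpha$.

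### 4.1 Parameters

Given $\alpha\in(0,1]$, put $\gamma=\alpha/60$ and take $\kappa,m$ from Proposition 2. Let $L$ be the largest integer with $300\kappa mu\,4^L\le\gamma^3T$. If $L\le0$, play arbitrarily. Otherwise set
$$n_k=3^k\left\lceil48\kappa\gamma^{-2}u\,(4/3)^L\right\rceil,\qquad T_\ell=4mn_\ell .$$

Let $\mathcal A\subset\mathcal X$ be a maximal set with pairwise $\rho_{\mathcal X}$-distances greater than $T^{-1/2}$. By Theorem 1, $|\mathcal A|\le A_dT^dD_N$.

For $g:\mathcal A\to\{1,\frac12,\frac14,\dots\}$, an arm with $g(x)=2^{-k}$ has *level* $k$, and we put $n_g(x)=n_k$. The *design of $g$* is the union of the designs of its nonempty level sets, with $\lambda(x,z)=0$ when $x$ and $z$ have different levels.

### 4.2 OB-Audit

Start with $g\equiv1$, the design $(Z,\lambda,\text{cells})$ of $g$, and $\mathcal B=\mathcal A$. Run the following phase for $\ell=0,\dots,L$.

1. Discard earlier rewards. Set $W\equiv0$ on $Z$, and draw $I$ uniformly from $\{1,\dots,m\}$.
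2. Repeat these steps $I$ times.
   - **Sample.** Put $b(z)=\lfloor\sqrt{1+W(z)}\rfloor$. Pull each $z\in Z$ until it has $b(z)n_g(z)$ rewards in this phase, and let $\bar r(z)$ be their mean.
   - **Estimate.** On $\mathcal B$, put $\hat f(x)=\sum_z\lambda(x,z)\bar r(z)$. Let $\hat x$ maximize $\hat f-\gamma g$, and let $\hat v$ be the maximum.
   - **Propose gaps.** Let $g'$ be $\min\{1,\max\{g/2,\ \hat v-\hat f\}\}$ rounded down to a power of two.
   - **Propose points.** If $\ell\le L-2$, let $Z'$ be the points of the design of $g'$. If $\ell=L-1$, let $Z'$ contain one maximizer of $\hat f$ from each current cell. If $\ell=L$, let $Z'=\emptyset$.
   - **Audit.** Put $\pi=\frac12\mathbf 1_{\hat x}+\sum_{y\in Z'}\frac{n_{g'}(y)}{2T_{\ell+1}}\mathbf 1_y$. Add $w(z)=\frac12\sum_x\pi(x)|\lambda(x,z)|$ to each $W(z)$.
3. Set $g\leftarrow g'$. If $\ell\le L-2$, adopt the design of $g$. If $\ell=L-1$, set $\mathcal B=Z=Z'$ and $\lambda(x,z)=\mathbf 1\{x=z\}$, with singleton cells.

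After phase $L$, pull the last $\hat x$ until round $T$.

## 5 Main results

The proofs for this section are in Appendix C.

### 5.1 Regret bound on every compact set

**Theorem 3.** *For every compact $\mathcal X\subset\mathbb R^d$, every $f:\mathcal X\to[-1,1]$, and all $N,T\ge1$ and $\alpha,\delta\in(0,1]$, `OB-Audit` satisfies*
$$R_T\le C(d,\alpha)\sqrt{D_NT\log(e/\delta)}+(2+\alpha)\,TE_N(f)$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb ER_T$.*

### 5.2 Optimality

Given a sequence $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$, define
$$\mathcal F=\{f:\ \|f\|_{\mathcal X}\le1,\ E_N(f)\le\varepsilon_N\text{ for all }N\ge1\},$$
$$\Psi(T,u)=\min\Big\{T,\ \inf_{N\ge1}\big(\sqrt{D_NTu}+T\varepsilon_N\big)\Big\}.$$

**Theorem 4.** *Let $\mathcal X$ be infinite and compact, let the noise be standard Gaussian, and fix any algorithm.*

1. *If $\delta\le1/100$, some $f\in\mathcal F$ gives $R_T\ge\Psi(T,u)/40$ with probability greater than $\delta$.*
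2. *For every $\varepsilon\in(0,1/2]$ and $\beta<1$, some $f:\mathcal X\to[0,1]$ with $E_N(f)\le\varepsilon$ gives $R_T=2\varepsilon T$ with probability at least $\beta$.*

Theorems 3 and 4 show that the best regret guaranteed on $\mathcal F$ with probability $1-\delta$ is $\Theta_d(\Psi(T,u))$ for $\delta\le1/100$. The minimax expected regret is $\Theta_d(\Psi(T,1))$. The constants depend neither on $\mathcal X$ nor on the sequence.

In particular, take $\varepsilon_n=1$ for $n<N$ and $\varepsilon_n=0$ otherwise. Part 1 shows that the first term of Theorem 3, capped at $T$, is necessary even for exact polynomials. Part 2 excludes every bound of the form $o(T)+cTE_N(f)$ with $c<2$.

### 5.3 Smooth and analytic rewards

The next corollary strengthens Theorems 4, 3 and 5 of OFR, in that order.

**Corollary 5.** *Let $\mathcal X=[-1,1]^d$ and $T\ge2$. With a suitable $N$, each bound below holds with probability at least $1-\delta$. The constants $C$ do not depend on $T$ or $\delta$.*

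1. *If $f$ lies in a ball of $\mathcal C^s$, for any real $s>0$, then $R_T\le C\,T^{\frac{s+d}{2s+d}}u^{\frac{s}{2s+d}}$. This order is optimal for $\delta\le1/100$ and $u\le T$.*
2. *If $d=1$, $s$ is an integer and $f$ has $s+1$ weak derivatives in $L^2$, then $R_T\le C\,T^{\frac{2s+3}{4s+4}}u^{\frac{2s+1}{4s+4}}$.*
3. *If $E_N(f)\le Be^{-cN}$ for all $N$, as holds for $f$ analytic near $\mathcal X$, then $R_T\le C\sqrt{Tu\log^dT}$. For fixed $\delta\le1/100$, this order is optimal under the stated approximation condition.*

### 5.4 Comparison with the state of the art

The table treats $d$ and $\delta$ as fixed.

| Algorithm | Regret on $\mathcal C^s([-1,1]^d)$ | Factor multiplying $T\varepsilon$ |
|---|---|---|
| `OB-PE` (OFR) | $T^{\frac{2s+d}{4s}}\,\mathrm{polylog}\,T$ | $\sqrt{D_N}\log T$ |
| Liu et al. (2021) | $T^{\frac{s+d}{2s+d}}\,\mathrm{polylog}\,T$ | no global model |
| Maran & Szepesvári (2026) | stated for kernel classes | $\mathrm{polylog}\,T$, with $\varepsilon$ known |
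| `OB-Audit` | $T^{\frac{s+d}{2s+d}}$ | $2+\alpha$, with $\varepsilon$ unknown |
| Lower bound | $T^{\frac{s+d}{2s+d}}$ | $2$ |

The improvement is statistical. Given $\mathcal A$, and for fixed $d$ and $\alpha$, the designs are computed by polynomially many linear programs of polynomial size. We do not claim to match the running time of `OB-PE`. Our constant is large, $C(d,\alpha)=2^{O(d^2)}\alpha^{-O(d)}$, and we report no experiments.

## 6 Conclusions

A single global polynomial feature map gives the minimax regret for every polynomial approximation class, on every infinite compact set of arms. Its misspecification costs a factor arbitrarily close to $2$, which no algorithm can improve.

**Future works.** It remains open whether the same guarantee is possible at the computational cost of `OB-PE`. The optimal dependence on $d$ and $\alpha$ is also unknown.

## A Index of the notation

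| Symbol | Meaning |
|---|---|
| $D_n(S)$, $\rho_S$ | Dimension of $\mathcal P_n$ on $S$; feature distance |
| $Z$, $\lambda$, $m$ | Design points, weights and size bound |
| $g$, $n_k$, $T_\ell$ | Gap estimate; batch size at level $k$; budget of phase $\ell$ |
| $W$, $b$, $\pi$ | Audit counter; number of batches; audited measure |
| $\xi$, $\zeta$ | Excess noise at a design point and at an arm |

## B Proofs of the properties of the features

### B.1 Growth of the dimension

The following inequality for Hilbert functions is classical; compare Nie & Wang (2015).

**Lemma 6.** *For every nonempty $S$, we have $(n+1)D_{n+1}(S)\le(n+1+d)D_n(S)$. Consequently, for integers $r\ge1$,*
$$D_{rn}(S)\le r^dD_n(S),\qquad D_{n+N}(S)\le e^{dN/(n+1)}D_n(S).$$

*Proof.* Order the monomials by degree, then lexicographically. Call an exponent $a$ *standard* if, on $S$, the monomial $x^a$ is not a combination of earlier ones. The set $O_n$ of standard exponents of degree at most $n$ has $D_n(S)$ elements. Multiplication by $x_i$ preserves the order. Hence $a-e_i$ is standard whenever $a$ is standard and $a_i\ge1$.

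Sum the identity $n+1=(n+1-|a|)+\sum_ia_i$ over $a\in O_{n+1}$. This gives
$$(n+1)|O_{n+1}|\le\sum_{a\in O_n}(n+1-|a|)+\sum_{i=1}^d\sum_{a\in O_n}(a_i+1)=(n+1+d)|O_n|.$$
Iteration gives the exponential bound. It also gives $D_{rn}(S)/D_n(S)\le\prod_{i=1}^d\frac{rn+i}{n+i}\le r^d$. ∎

### B.2 Proof of Theorem 1

The proof combines a rescaling in the style of Forster (2002), the commutator form of the Christoffel–Darboux formula, and the rank argument of Welch (1974).

Put $r=\lceil d\,2^{d+4}h^{-2}\rceil$ and $n=rN$. Let $Y\subset S$ be nonempty and finite, with pairwise distances greater than $h$. By Lemma 6, it suffices to show $|Y|\le2^{d+1}D_n(Y)$.

Suppose this fails. Replace $Y$ by a nonempty subset maximizing $\beta=|Y|/D_n(Y)$. Then $\beta>2^{d+1}$, and $D_n(Y')\ge|Y'|/\beta$ for all $Y'\subset Y$. Put $D=D_n(Y)$, and let $\phi(x)\in\mathbb R^D$ list the values at $x$ of a basis of $\mathcal P_n|_Y$.

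**Step 1: choice of weights.** For $\theta\in[0,\infty)^Y$, let
$$F(\theta)=\log\det\sum_{x\in Y}e^{-\theta_x}\phi(x)\phi(x)^\top+2^{-d-1}\sum_{x\in Y}\theta_x .$$
Scan $Y$ in increasing order of $\theta$, keeping each point whose vector is independent of those already kept. The resulting set $B$ has $D$ points. For every $t\ge0$,
$$|B\cap\{\theta>t\}|=D-D_n(\{\theta\le t\})\le|\{\theta>t\}|/\beta .$$
Integrating in $t$ gives $\sum_B\theta_x\le\beta^{-1}\sum_Y\theta_x$. Keep only the terms from $B$ in the determinant. Since there are finitely many possible sets $B$, we get
$$F(\theta)\ge-C+(2^{-d-1}-\beta^{-1})\sum_Y\theta_x$$
with $C$ independent of $\theta$. So $F$ has a minimizer, which we now denote by $\theta$.

Let $P$ be the orthogonal projection of $\mathbb R^Y$ onto $e^{-\theta/2}\mathcal P_n|_Y$, and put $a_x=P_{xx}$. We have $a_x>0$ because $1\in\mathcal P_n$. At the minimizer, $0\le\partial F/\partial\theta_x=2^{-d-1}-a_x$. Thus
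$$a_x\le2^{-d-1},\qquad\sum_xa_x=D,\qquad\sum_yP_{xy}^2=a_x. \tag{1}$$

**Step 2: off-diagonal entries.** Let $P+E$ be the orthogonal projection onto $e^{-\theta/2}\mathcal P_{n+N}|_Y$. Then $E$ is also an orthogonal projection. Put $e_x=E_{xx}$. By Lemma 6,
$$\sum_xe_x\le(e^{d/r}-1)D<\frac{2d}{r}D\le2^{-d-3}h^2D. \tag{2}$$

For $x\ne y$, choose $q\in\mathcal P_N$ with $\|q\|_Y\le1$ and $|q(x)-q(y)|>h$. The matrix $M=\operatorname{diag}(q)$ has norm at most one and satisfies $MP=(P+E)MP$. Subtracting the transpose gives $MP-PM=EMP-PME$. The $(x,y)$ entry and Cauchy–Schwarz yield
$$h|P_{xy}|\le\sqrt{e_xa_y}+\sqrt{a_xe_y},\qquad\text{so}\qquad\frac{P_{xy}^2}{a_xa_y}\le\frac2{h^2}\Big(\frac{e_x}{a_x}+\frac{e_y}{a_y}\Big). \tag{3}$$

**Step 3: rank.** The symmetric matrix $Q_{xy}=P_{xy}^2/\sqrt{a_xa_y}$ has trace $D$. Its columns lie in $a^{-1/2}e^{-\theta}\mathcal P_{2n}|_Y$, so its rank is at most $2^dD$ by Lemma 6. The inequality $(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\sum_{x,y}Q_{xy}^2$, together with (1)–(3), gives
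$$2^{-d}D\le\sum_{x,y}Q_{xy}^2\le\sum_xa_x^2+\frac4{h^2}\sum_xe_x<2^{-d-1}D+2^{-d-1}D.$$
This is a contradiction. ∎

### B.3 Proof of Proposition 2

We use chaining. For $j\ge0$, let $Z_j\subset S$ be a maximal set with pairwise $\rho_S$-distances greater than $\gamma2^{-j-2}$. Every point of $S$ is within $\gamma2^{-j-2}$ of $Z_j$, and Theorem 1 gives $|Z_j|\le(m/2)4^{dj}$. Since $\rho_S$ separates points, $Z_J=S$ for some $J$.

Put $Z=Z_0$. For $q\in\mathcal P_N$ we have $\|q\|_S\le\|q\|_Z+\frac\gamma4\|q\|_S$, and hence $\|q\|_S\le2\|q\|_Z$.

**Weights.** For $j\ge1$, assign to each $y\in Z_j$ a nearest point $y^-\in Z_{j-1}$. Then $|q(y)-q(y^-)|\le\gamma2^{-j}\|q\|_Z$. By Hahn–Banach, there is $\nu_{j,y}\in\mathbb R^Z$ with
$$\|\nu_{j,y}\|_1\le\gamma2^{-j},\qquad q(y)-q(y^-)=\sum_z\nu_{j,y}(z)q(z)\quad\text{for all }q\in\mathcal P_N .$$
Set $z_J(x)=x$ and $z_{j-1}(x)=z_j(x)^-$, and define
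$$\lambda(x,\cdot)=\mathbf 1_{z_0(x)}+\sum_{j=1}^J\nu_{j,z_j(x)} .$$
Telescoping proves (a).

**Cells.** Order $S$ lexicographically by $(z_0(x),\dots,z_J(x))$. Since $z_j$ determines $z_0,\dots,z_{j-1}$, every fibre of $z_j$ is an interval. For each $0\le j\le J$, cut the order after every $K_j$-th nonempty fibre of $z_j$, where $K_j=2^{(2d+1)j}$. There are fewer than $\sum_{j\ge0}(m/2)2^{-j}=m$ cuts, so they define at most $m$ cells.

On each cell, $z_j$ takes at most $K_j$ values. In particular $z_0$ is constant there, which proves (b).

**Maximal inequality.** By Minkowski's inequality, each sum $\sum_z|\nu_{j,y}(z)|\xi_z$ has $L^\kappa$ norm at most $\gamma2^{-j}\tau$. The maximum of $K_j$ such sums therefore has mean at most $K_j^{1/\kappa}\gamma2^{-j}\tau=\gamma2^{-j/2}\tau$. The expectation in (c) is at most $\tau(1+\gamma\sum_{j\ge1}2^{-j/2})\le2\tau$. ∎

## C Proofs of the regret bounds

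### C.1 Proof of Theorem 3

The choice of $L$ gives
$$T2^{-L}\le35\sqrt{\kappa muT/\gamma^3}. \tag{4}$$
If $L\le0$, then $R_T\le2T\le2T2^{-L}$ and we are done. Assume $L\ge1$.

Let $p\in\mathcal P_N$ be a best approximation to $f$, and put $\varepsilon=E_N(f)$. Then $\varepsilon\le1$ and $\|p\|_{\mathcal X}\le2$. Let $x^*$ maximize $p$ on $\mathcal A$. Put $p^*=p(x^*)$ and $\Delta=p^*-p$, so that $0\le\Delta\le4$ on $\mathcal A$. The maximality of $\mathcal A$ gives
$$\sup_{\mathcal X} f\le p^*+\varepsilon+2T^{-1/2}. \tag{5}$$

We generate the noise in advance, with an independent i.i.d. sequence for each pair of a phase and an arm (Lattimore & Szepesvári, 2020, §4.6). All $m$ possible iterations of a phase are then defined, and are independent of that phase's index $I$. We write $g_\ell$ for the gap function used in phase $\ell$. On quantities that change during a phase, the subscript $\ell$ denotes the value at iteration $I$.

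**Step 1: number of pulls.** Since $g'\ge g/2$, we have $g_\ell\ge2^{-\ell}$.

In phase $\ell$, the set $Z$ has at most $m(\ell-k+1)$ points of level $k$. Indeed, for $\ell<L$ it has at most $m$. For $\ell=L$, each such point comes from a different cell whose previous level lies in $\{k-1,\dots,L-1\}$. The same count holds for every proposal $Z'$, with $\ell+1$ in place of $\ell$.

Write $n(z)=n_{g_\ell}(z)$. Using $\sum_{j\ge0}(j+1)t^j=(1-t)^{-2}$, we obtain
$$\sum_{z\in Z}n(z)\le\tfrac94mn_\ell,\qquad\sum_{z\in Z}n(z)g_\ell(z)\le9mn_\ell2^{-\ell}.$$
The first bound, applied to $Z'$, shows that every $\pi$ has mass at most one. Hence $\sum_zw(z)\le1$ in each iteration, and $\sum_zW(z)\le m$.

Now $b\le b^2\le1+W$, and both $n_k$ and $n_k2^{-k}$ increase with $k$. Therefore
$$\sum_zn(z)b(z)^2\le T_\ell,\qquad\sum_zn(z)b(z)g_\ell(z)\le\tfrac52T_\ell2^{-\ell}. \tag{6}$$
In particular, phase $\ell$ lasts at most $T_\ell$ rounds. Since $n_L\le49\kappa\gamma^{-2}u4^L$,
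$$\sum_{\ell\le L}T_\ell\le6mn_L\le\gamma T,\qquad\sum_{\ell\le L}T_\ell2^{-\ell}\le12mn_L2^{-L}\le2\gamma T2^{-L}. \tag{7}$$
So all phases end before round $T$.

**Step 2: excess noise.** Fix a phase and condition on the earlier phases. For $z\in Z$ of level $k$, let $\bar\eta(z,b)$ be the mean of its first $bn_k$ noise variables. Define
$$\xi(z,b)=\big(|\bar\eta(z,b)|-\gamma2^{-k-1}\big)_+,$$
$$\zeta(x)=\sum_z|\lambda(x,z)|\,\xi(z,b(z)),\qquad\tilde f(x)=\sum_z\lambda(x,z)f(z).$$
The weights connect only arms of equal level. So property (a) gives, in every iteration and for every $x\in\mathcal B$,
$$|\hat f(x)-\tilde f(x)|\le\gamma g(x)+\zeta(x),\qquad|\tilde f(x)-p(x)|\le2\varepsilon. \tag{8}$$

Put $j=L-k$, $a=\gamma2^{-k-1}$ and $v=n_ka^2/2$. Since $(4/3)^j\ge1+j/3$,
$$v\ge6\kappa u(4/3)^j\ge\kappa(u+2j)\ge\kappa .$$
The subgaussian tail bound and $(a+t)^2\ge a^2+2at$ give $\mathbb P(\xi(z,b)>t)\le2e^{-bv}e^{-2vt/a}$. Integrating,
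$$\mathbb E\,\xi(z,b)^\kappa\le2e^{-bv}\kappa!\,\big(a/(2v)\big)^\kappa\le a^\kappa e^{-bv}.$$
With $\tau=\delta2^{-L}$, it follows that
$$\|\xi(z,b)\|_{L^\kappa}\le2^{-k}e^{-b(u+2j)}\le e^{-b}\,2^{-j}\,\tau. \tag{9}$$
Summing over $b$ shows $\|\sup_b\xi(z,b)\|_{L^\kappa}\le\tau$. By property (c), every cell $C$ selected before the phase satisfies
$$\mathbb E\max_{x\in C}\zeta_\ell(x)\le2\tau. \tag{10}$$
For the singleton cells of phase $L$, this bound is immediate.

**Step 3: the audit.** We next control the noise at arms selected with the data of the same phase. Use a superscript $i$ for iteration $i$. By Cauchy–Schwarz and (a),
$$\sum_x\pi^i(x)\zeta^i(x)^2\le4\sum_zw^i(z)\,\xi(z,b^i(z))^2 .$$

Fix $z$ and $b$. An iteration with $b^i(z)=b$ starts with $W(z)\in[b^2-1,(b+1)^2-1)$ and adds $w^i(z)\le1$. The total of $w^i(z)$ over these iterations is thus at most $2b+2\le4b$. For every realization of the noise, we conclude that
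$$\sum_{i=1}^m\sum_x\pi^i(x)\zeta^i(x)^2\le16\sum_{z\in Z}\sum_{b\ge1}b\,\xi(z,b)^2 .$$
By (9) and Step 1, the right side has mean at most
$$16m\tau^2\sum_{j\ge0}(j+1)4^{-j}\sum_{b\ge1}be^{-2b}\le16\cdot\tfrac{16}9\cdot\tfrac15\,m\tau^2\le6m\tau^2 .$$

Define $H_\ell^2=\sum_x\pi_\ell(x)\zeta_\ell(x)^2$. Since $I$ is uniform and independent, $\mathbb EH_\ell^2\le6\tau^2$. Also $\pi_\ell(\hat x_\ell)\ge1/2$. Hence
$$\mathbb EH_\ell\le3\tau,\qquad\mathbb E\,\zeta_\ell(\hat x_\ell)\le4\tau. \tag{11}$$

**Step 4: the gap estimates.** Set $Y_0=0$ and
$$Y_{\ell+1}=\tfrac12Y_\ell+\zeta_\ell(\hat x_\ell)+\zeta_\ell(x^*)\quad(\ell<L),\qquad G_\ell=2^{-\ell}+8\varepsilon+Y_\ell .$$
By (10) and (11), $\mathbb EY_\ell\le12\tau$. Moreover,
$$G_{\ell+1}=\tfrac12G_\ell+4\varepsilon+\zeta_\ell(\hat x_\ell)+\zeta_\ell(x^*).$$
With $\zeta_{-1}=0$ and $H_{-1}=0$, we claim that for all $\ell\le L$ and $x\in\mathcal A$,
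$$g_\ell(x^*)\le G_\ell,\qquad\Delta(x)\le4g_\ell(x)+G_\ell+\zeta_{\ell-1}(x). \tag{12}$$

Both inequalities hold for $\ell=0$. Assume them for some $\ell<L$. By (8),
$$p^*-2\gamma G_\ell-2\varepsilon-\zeta_\ell(x^*)\ \le\ \hat v_\ell\ \le\ p^*+2\varepsilon+\zeta_\ell(\hat x_\ell). \tag{13}$$
The upper bound and (8) give $\hat v_\ell-\hat f_\ell(x^*)\le G_{\ell+1}$. Since also $g_\ell(x^*)/2\le G_{\ell+1}$, the first inequality holds for $\ell+1$.

The second is trivial if $g_{\ell+1}(x)=1$. Otherwise $\hat v_\ell-\hat f_\ell(x)\le2g_{\ell+1}(x)$, while (8) gives
$$\hat f_\ell(x)-p(x)\le2\gamma g_{\ell+1}(x)+2\varepsilon+\zeta_\ell(x).$$
Adding these two bounds to the bound on $p^*-\hat v_\ell$ in (13) proves the claim.

**Step 5: regret during the phases.** For $\ell\ge1$, each $z\in Z$ has $\pi_{\ell-1}(z)\ge n(z)/(2T_\ell)$. By Cauchy–Schwarz and (6),
$$\sum_zn(z)b(z)\zeta_{\ell-1}(z)\le\sqrt{T_\ell}\,\sqrt{2T_\ell}\,H_{\ell-1}\le2T_\ell H_{\ell-1}.$$
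Together with (6) and (12), this bounds the sum of $\Delta(x_t)$ over phase $\ell$ by
$$T_\ell\big(11\cdot2^{-\ell}+8\varepsilon+Y_\ell+2H_{\ell-1}\big).$$
Put $X_1=\sum_{\ell\le L} T_\ell(Y_\ell+2H_{\ell-1})$. By (7),
$$\sum_{t\text{ in phases}}\Delta(x_t)\le22\gamma T2^{-L}+8\gamma\varepsilon T+X_1,\qquad\mathbb EX_1\le18\gamma T\tau. \tag{14}$$

**Step 6: the playoff.** Let $C^*$ be the cell containing $x^*$ in phase $L-1$. Let $y^*$ be the arm it sends to phase $L$, and put $\zeta^*=\max_{C^*}\zeta_{L-1}$.

The arms $x^*$ and $y^*$ have the same level in phase $L-1$, and $\hat f_{L-1}(y^*)\ge\hat f_{L-1}(x^*)$. The update rule therefore gives $g_L(y^*)\le g_L(x^*)\le G_L$. Also $g_{L-1}(x^*)\le2G_L$, so (8) gives, in phase $L-1$,
$$\tilde f(y^*)\ge\tilde f(x^*)-4\gamma G_L-2\zeta^* .$$
We have $(\tilde f-p)(x)=\sum_z\lambda(x,z)(f-p)(z)$. By property (b), its values at $x^*$ and $y^*$ differ by at most $2\gamma\varepsilon$. Thus
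$$\Delta(y^*)\le2\gamma\varepsilon+4\gamma G_L+2\zeta^* .$$

In phase $L$ we have $\tilde f=f$, so (8) yields
$$f(\hat x_L)\ge\hat v_L-\zeta_L(\hat x_L)\ge f(y^*)-2\gamma G_L-\zeta_L(y^*)-\zeta_L(\hat x_L).$$
Combine the last two displays with $f(y^*)\ge p(y^*)-\varepsilon$ and the definition of $G_L$. This gives
$$p^*-f(\hat x_L)\le(1+50\gamma)\varepsilon+6\gamma2^{-L}+X_2, \tag{15}$$
where $X_2=6\gamma Y_L+2\zeta^*+\zeta_L(y^*)+\zeta_L(\hat x_L)$. The cell $C^*$ is determined before phase $L-1$, and $y^*$ is determined before phase $L$. Hence (10) and (11) give $\mathbb EX_2\le(72\gamma+10)\tau$.

**Step 7: conclusion.** During the phases, $p^*-f(x_t)\le\varepsilon+\Delta(x_t)$. By (5), (14) and (15),
$$R_T\le2\sqrt T+(2+58\gamma)\varepsilon T+28\gamma T2^{-L}+X,\qquad X=X_1+TX_2\ge0 .$$
Since $\gamma\le1/60$, we have $\mathbb EX\le(10+90\gamma)T\tau\le12\delta T2^{-L}$. By Markov's inequality, with probability at least $1-\delta$,
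$$R_T\le2\sqrt T+13\,T2^{-L}+(2+\alpha)\varepsilon T .$$
The same bound holds in expectation. Inequality (4) and the definition of $m$ complete the proof. ∎

### C.2 Proof of Theorem 4

**Lemma 7.** *Let $D\ge2$, $\delta\le1/100$ and $0<\theta\le\frac12\sqrt{Du/T}$. Let $\mu$ be a probability distribution on a finite family of functions $k_z$, with $\sup k_z=1$ and $\sum_z\mu(z)k_z(x)^2\le1/D$ for all $x$. Under standard Gaussian noise, for every algorithm, some reward $\theta k_z$ gives $R_T\ge\theta T/10$ with probability greater than $\delta$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the interaction under the rewards $0$ and $\theta k_z$. By averaging, some $z$ satisfies $\mathbb E_0\sum_tk_z(x_t)^2\le T/D$. For this $z$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac{\theta^2T}{2D}\le\frac u8\le\frac16\log\frac1\delta .$$

Let $A=\{\sum_tk_z(x_t)\le0.9T\}$. Outside $A$ we have $\sum_tk_z(x_t)^2>0.81T$, so Markov's inequality gives $\mathbb P_0(A)\ge1/3$. By data processing,
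$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\ge\tfrac13\log\frac1{\mathbb P_z(A)}-\log2 .$$
Hence $\mathbb P_z(A)\ge\sqrt\delta/8>\delta$. On $A$, the regret is at least $\theta T/10$. ∎

**Part 1.** Since $\mathcal X$ is infinite, $D_1\ge2$ and $D_N\to\infty$. Let $N\ge1$ be the first index with $\sqrt{D_NTu}\ge T\varepsilon_N$. Use the indices $N$ and $N-1$ in the definition of $\Psi$, or the bound $\Psi\le T$ when $N=1$. This gives
$$\Psi(T,u)\le2\min\{\sqrt{D_NTu},\ T\varepsilon_{N-1}\}.$$

As in Ma & Scarlett (2026), we build the hard functions from an optimal design. The theorem of Kiefer & Wolfowitz (1960) gives a finitely supported probability measure $\mu$ for which $\mathcal P_N|_{\mathcal X}$ has an $L^2(\mu)$ reproducing kernel $K$. It satisfies $K(x,x)\le D_N$ on $\mathcal X$, with equality on the support of $\mu$.

For $z$ in that support, put $k_z=K(z,\cdot)/D_N$. Then $k_z(z)=1$, $|k_z|\le1$, and
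$$\sum_z\mu(z)k_z(x)^2=K(x,x)/D_N^2\le1/D_N .$$
Take $\theta=\Psi(T,u)/(4T)$. The function $\theta k_z$ has degree at most $N$ and norm at most $\varepsilon_{N-1}$, so it belongs to $\mathcal F$. Lemma 7 applies and gives the claim.

**Part 2.** Fix $M$ distinct arms. Under the zero reward, one of them, say $z$, is ever pulled with probability at most $T/M$. The reward $f=2\varepsilon\mathbf 1_z$ is within $\varepsilon$ of a constant. The interactions under $f$ and under zero agree until $z$ is pulled. So $R_T=2\varepsilon T$ with probability at least $1-T/M$, and $M$ is arbitrary. ∎

On the cube, smooth bumps with disjoint supports can replace the indicators in Part 2.

### C.3 Proof of Corollary 5

We apply Theorem 3 with $\alpha=1$ and $D_N\le(N+1)^d$. We may assume $u\le T$, since otherwise the upper bounds follow from $R_T\le2T$.

**Part 1.** The multivariate Jackson theorem states that $E_N(f)\le C(s,d)\|f\|_{\mathcal C^s}N^{-s}$ on the cube; see Bagby et al. (2002). Choosing $N=\lceil(T/u)^{1/(2s+d)}\rceil$ gives the upper bound.

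For the lower bound, split the cube into $D=(N+1)^d$ equal subcubes. In each, place a rescaled copy $k_z$ of a fixed smooth bump with range $[0,1]$, and let $\mu$ be uniform. For a small constant $c_0\le1/2$ and $\theta=c_0(N+1)^{-s}$, the functions $\theta k_z$ lie in the given ball. Also $\theta\le\frac12\sqrt{Du/T}$, so Lemma 7 gives the matching order.

**Part 2.** By Cauchy–Schwarz, $|f^{(s)}(x)-f^{(s)}(y)|\le\|f^{(s+1)}\|_{L^2}|x-y|^{1/2}$. Part 1 therefore applies with $s+\frac12$ in place of $s$. This use of the Sobolev embedding follows Singh (2021).

**Part 3.** Choosing $N=\lceil(\log T)/(2c)\rceil$ gives the upper bound.

For the lower bound, apply Theorem 4 with $\varepsilon_N=\min\{1,Be^{-cN}\}$ for $N\ge1$. If $N\le(\log T)/(4c)$, then $T\varepsilon_N\ge\min\{1,B\}T^{3/4}$. Otherwise $D_N\ge N^d/d!$ is at least a constant times $\log^dT$. Thus $\Psi(T,u)$ is at least a constant times $\sqrt{T\log^dT}$. ∎
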